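\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{teo}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{deff}[lemma]{Definition}
\newtheorem{Remark}[lemma]{Remark}
\newcommand{\m}{\mathfrak m}
\newcommand{\p}{\mathsf p}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}

\begin{document}

\title[$L^p$ estimates for horizontal transport densities]{$L^p$ estimates for horizontal transport densities and their failure for smooth data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Transport density, displacement interpolation, Heisenberg group, Engel group, Legendre condition}

\begin{abstract}
We study the summability of transport densities on complete sub-Riemannian manifolds. Suppose first that the manifold is non-branching and has the measure contraction property, as all Carnot groups of step two do. Then the transport density between two compactly supported $L^p$ densities is unique and lies in $L^p$, for every $p\in[1,\infty]$. This settles a problem left open by Circelli and Citti in the Heisenberg group. Our main result is that the theory fails completely if the distribution has a Legendre point, a condition on the brackets of length three at a single point. In that case there are two smooth compactly supported densities for which no transport density, and no displacement interpolant at an intermediate time, lies in any $L^p$ with $p>1$. The condition holds in the Engel group and for every bracket-generating distribution of rank two in dimension at least four. In particular, a Carnot group that is free or has rank two satisfies the $L^p$ estimates if and only if its step is at most two.
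\end{abstract}

\maketitle

\section{Introduction}
The transport density of a Monge problem records how much mass crosses each region on its way from source to target. It appeared in 1999 as a Lagrange multiplier in the work of Evans and Gangbo \cite{EG}, and in 2001 Bouchitt\'e and Buttazzo related it to shape optimization in \cite{BB}. In Euclidean space, Feldman and McCann proved in \cite{FM} that it is unique for absolutely continuous data. De Pascale, Evans and Pratelli showed in \cite{DP} and \cite{DEP} that it inherits the $L^p$ summability of the data, and in \cite{S} Santambrogio obtained this for all exponents through displacement interpolation. These estimates are the starting point of the congested transport model of Carlier, Jimenez and Santambrogio \cite{CJS}, because they show that traffic along geodesics has finite congestion cost.

Circelli and Citti began the sub-Riemannian theory in \cite{CC}, building on the solution of the Monge problem by De Pascale and Rigot \cite{DR} and on Juillet's measure contraction property \cite{J}. In the Heisenberg group $\mathbb H^m$ they found a horizontal transport density in $L^p$ when the source is in $L^p$ and $p<\frac{2m+3}{2m+2}$. For larger $p$, with both marginals in $L^p$, their argument needs the uniqueness of the monotone optimal plan, which they left open. Behind this lies a broader question: does optimal transport along horizontal curves keep diffuse measures diffuse, as it does in Riemannian geometry?

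In this paper we show that the answer depends on the brackets of length three. On the positive side, let the manifold be non-branching and satisfy the measure contraction property $MCP(K,N)$. We prove that the monotone plan and the transport density are unique when the source is absolutely continuous, and that the $L^p$ estimate holds for all $p$ when both marginals are in $L^p$ (Proposition \ref{unique} and Theorem \ref{Lp}; measures are always compactly supported). This covers $\mathbb H^m$ and all Carnot groups of step two. The proof is a short application of the needle decomposition of Bianchini--Cavalletti \cite{BC} and Cavalletti--Mondino \cite{CM}.

The main result, Theorem \ref{main}, goes in the opposite direction. Suppose that the distribution has a \emph{Legendre point} (Definition \ref{legendre}), a condition that does not involve the metric or the volume. Then there are two probability measures with densities in $C_c^\infty$ such that, for every cost $d^r$ with $1\le r<\infty$ and every optimal choice of plan and geodesics, neither the transport density nor any interpolant $\mu_t$ with $0<t<1$ belongs to $L^p$ for any $p>1$. Thus no amount of smoothness of the data buys any power of summability. This happens in the Engel group, for every distribution of rank two in dimension at least four, and for generic structures of high corank, even those without abnormal minimizers. The two results give an exact alternative for free Carnot groups, for Carnot groups of rank two, and for some further classes (Theorem \ref{alternative}). We do not claim that a Legendre point is necessary for the failure in general.

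The closest earlier result is due to Borza and Rizzi \cite{BoR}. They proved that the measure contraction property fails in the Martinet and Engel structures, and, assuming the minimizing Sard property, in Carnot groups with a Martinet quotient. They also singled out the role of the Goh and Legendre conditions, of which Definition \ref{legendre} is a pointwise version. See \cite{RZ} for a different failure in smooth structures of step two. These results remove a sufficient condition for the $L^p$ estimates, but do not decide what happens to a fixed pair of regular densities. Our proof uses no description of the optimal geodesics and no Sard property, and it does not pass through the measure contraction property.

The mechanism is visible for the fields $\partial_x-\frac{\eta^2}2\partial_z$ and $\partial_\eta$. Geodesics with large momentum in $z$ can approach the plane $\eta=0$ exponentially fast, follow it, and leave it again. Over a rescaled distance of order $|\log\rho|$ they compress volume by as large a power of $\rho$ as we wish, while the data oscillate at a fixed power of $\rho$. The difficulty is to show that optimal transport between smooth measures is forced to use such geodesics in a general structure. We do this with an approximate Kantorovich potential, glued from two formal solutions of the eikonal equation that touch along a submanifold. The normal form we use follows Montgomery's magnetic picture \cite{M}. The strict inequality gained by averaging two solutions is familiar from weak KAM theory \cite{FS}, and summing rescaled blocks is a standard device for transport densities, see \cite{DS}.

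Section 2 collects definitions and known results, and Section 3 contains the positive theory. In Section 4 we construct the approximate potentials. Section 5 proves the main theorem, and Section 6 the alternative.

\section{Preliminaries}
\subsection{Sub-Riemannian manifolds}
Throughout, $M$ is a connected smooth manifold of dimension $n$, and $\Delta\subset TM$ is a bracket-generating subbundle of rank $k$ with a smooth scalar product. The Carnot--Carath\'eodory distance $d$ is assumed complete, and $\m$ is a measure with smooth positive density. We write $\mu\in L^p$ if $\mu=f\m$ with $f\in L^p(\m)$. On a Carnot group with Lie algebra $V_1\oplus V_2\oplus\cdots$, the distribution is $V_1$, with any left-invariant scalar product, and $\m$ is a Haar measure.

A \emph{geodesic} is a length minimizer with constant speed, and $\ell(\sigma)$ is its length. We call $M$ \emph{non-branching} if two geodesics that agree on a nontrivial interval agree wherever both are defined. By the ball--box theorem \cite{ABB}, near any point there are a chart and an integer $s\ge1$ with
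\begin{equation}\label{ballbox}
d(q,q')\le C|q-q'|^{1/s}.
\end{equation}

Let $\Delta^j_o$ be the span at $o$ of the brackets of length at most $j$ of horizontal fields. If $\lambda\in T_o^*M$ annihilates $\Delta^2_o$, the Leibniz rule shows that
\[
\tau_\lambda(X,Y,Z):=\lambda\big([X,[Y,Z]](o)\big)
\]
depends only on the values at $o$ of the horizontal fields $X,Y,Z$. If moreover $\tau_\lambda(X,\cdot,\cdot)=0$, then $B(Y,Z):=\tau_\lambda(Y,X,Z)$ is symmetric by the Jacobi identity.

\begin{deff}\label{legendre}
Let $X\in\Delta_o\setminus\{0\}$ and let $\lambda$ annihilate $\Delta_o^2$. We call $(X,\lambda)$ a \emph{Legendre pair} if $\tau_\lambda(X,\cdot,\cdot)=0$ and the form $B$ is semidefinite and not zero. If such a pair exists, $o$ is a \emph{Legendre point}.
\end{deff}

\begin{lemma}\label{examples}
The point $o$ is a Legendre point in each of the following cases:
\begin{enumerate}
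\item $k=2$ and $\Delta^3_o\ne\Delta^2_o$;
\item $k\geq2$ and $\dim\Delta_o^3/\Delta_o^2$ has its largest possible value $(k^3-k)/3$.
\end{enumerate}
In particular, Legendre points exist if $k=2$ and $n\ge4$.
\end{lemma}
\begin{proof}
On a plane, a nonzero trilinear form that is skew in its last two arguments equals $l(X)\det(Y,Z)$, with $l$ linear. If $0\ne X\in\ker l$, then $B(Y,Y)=l(Y)\det(X,Y)$ is a nonzero multiple of $l(Y)^2$. This proves (1). Call \emph{Engel form} the pull-back of such a form under a projection onto a plane. In case (2), $\Delta^3_o/\Delta^2_o$ is the third layer of the free Lie algebra on $\Delta_o$, so every Engel form is a $\tau_\lambda$. Finally, if $k=2$ and $n\ge4$ then $\dim\Delta^2<n$. Since $\Delta$ is bracket-generating, (1) holds at every regular point.
\end{proof}

A nonconstant geodesic $\sigma$ is called \emph{Goh--Legendre} if it has an abnormal lift $\lambda(t)\neq0$ that annihilates $\Delta^2$, and $Y\mapsto\tau_{\lambda(t)}(Y,\dot\sigma(t),Y)$ is semidefinite for a.e.\ $t$. For the definition of $MCP(K,N)$ see \cite{O}; we use it only through Theorem \ref{needles}.

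\begin{teo}\label{known}
\begin{enumerate}
\item A nonconstant geodesic that is not Goh--Legendre is normal \textup{(\cite{AS}, \cite[Chapter 12]{ABB})}.
\item Carnot groups without Goh--Legendre geodesics, and compact real-analytic structures of step two, satisfy $MCP(0,N)$ for some $N>1$ \textup{(\cite{AL}, \cite{BR}; see \cite[Corollary 1.12]{BoR})}.
\end{enumerate}
\end{teo}
In step two there are no Goh--Legendre geodesics, and normal geodesics of an analytic structure are analytic. Hence all spaces in (2) are non-branching.

\subsection{Optimal transport}
Let $\mu,\nu$ be compactly supported probability measures and let $1\le r<\infty$. An \emph{$r$-optimal traffic plan} is a probability measure $Q$ on geodesics $\sigma:[0,1]\to M$ such that the law of $(\sigma(0),\sigma(1))$ is an optimal coupling of $\mu$ and $\nu$ for the cost $d^r$. The \emph{displacement interpolant} $\mu_t$ is the law of $\sigma(t)$, and the measure $a_Q$ is defined by
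\[
\int\phi\,da_Q:=\int\ell(\sigma)\int_0^1\phi(\sigma(t))\,dt\,dQ(\sigma).
\]
For $r=1$, $a_Q$ is the \emph{horizontal transport density}. This includes the definition in \cite{CC}, where $Q$ comes from a selection of geodesics.

For $r=1$ there is a $1$-Lipschitz \emph{Kantorovich potential} $u$ such that a coupling is optimal exactly when $u(y)-u(x)=d(x,y)$ almost everywhere. A \emph{ray} is a maximal geodesic of positive length along which $u$ increases with unit speed. We parametrize rays by the value of $u$. An \emph{open ray} is a ray without its endpoints. Put $\mathsf s_0(t)=t$, and $\mathsf s_K(t)=\sinh\big(t\sqrt{-K/(N-1)}\big)$ for $K<0$.

\begin{teo}[{\cite[Section 9]{BC}, \cite[Section 3]{CM}}]\label{needles}
Let $M$ be non-branching and satisfy $MCP(K,N)$, with $K\le0$ and $N>1$, and let $u$ be $1$-Lipschitz. The open rays $R_\alpha$ are pairwise disjoint and measurably parametrized, and their endpoints form an $\m$-negligible set. On $\bigcup_\alpha R_\alpha$ one has $d\m=h_\alpha(t)\,dt\,d\mathfrak q(\alpha)$ for a measure $\mathfrak q$ on the set of rays. For $\mathfrak q$-a.e.\ $\alpha$, the function $h_\alpha$ is positive and
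\begin{equation}\label{mcp}
h_\alpha(t)\ge\left(\frac{\mathsf s_K(|t_*-t|)}{\mathsf s_K(|t_*-t'|)}\right)^{N-1}h_\alpha(t')
\end{equation}
whenever $t',t,t_*$ are parameters of the ray and $t$ lies strictly between $t'$ and $t_*$.
\end{teo}

\section{Horizontal transport densities under measure contraction}
In this section $M$ is non-branching and satisfies $MCP(K,N)$, with $K\le0$ and $N>1$. We take $r=1$ and fix a Kantorovich potential $u$.

\subsection{Uniqueness}
As in \cite{CC}, let $\Pi_2(\mu,\nu)$ be the set of couplings that minimize $\int d^2$ among the couplings that are optimal for $d$.

\begin{prop}\label{unique}
If $\mu\ll\m$, then all $1$-optimal traffic plans have the same transport density $a$, and $a\ll\m$. Moreover $\Pi_2(\mu,\nu)$ has exactly one element, and it is induced by a map.
\end{prop}
\begin{proof}
Let $\phi\ge0$ be a bounded Borel function with compact support. For $x\in R_\alpha$, let $\Phi(x)$ be the integral of $\phi$ over the part of $R_\alpha$ after $x$. Set $\Phi=0$ outside the open rays.

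Since $\mu\ll\m$, $Q$-almost every nonconstant $\sigma$ starts in an open ray. It then ends either in the same open ray or at its final point, and by maximality a final point belongs to no open ray. So the integral of $\phi$ along $\sigma$ is $\Phi(\sigma(0))-\Phi(\sigma(1))$, and
\begin{equation}\label{flux}
\int\phi\,da_Q=\int\Phi\,d(\mu-\nu).
\end{equation}
The right-hand side does not depend on $Q$. If $\phi=0$ $\m$-a.e., then $\Phi=0$ $\m$-a.e.\ and the right-hand side is at most zero. Thus $a\ll\m$.

The set $\Pi_2(\mu,\nu)$ is nonempty by compactness. Each of its elements is optimal for the cost equal to $d^2$ on $\{u(y)-u(x)=d(x,y)\}$ and to $+\infty$ elsewhere. It is therefore concentrated on a $\sigma$-compact set $\Gamma$ that is cyclically monotone for this cost. Let $(x,y),(x',y')\in\Gamma$ lie on one ray, with $u(x)<u(x')$. Then $u(y)\le u(y')$, since otherwise exchanging $y$ and $y'$ would lower the cost. Hence all but countably many points of each open ray have at most one image under $\Gamma$. A point on no ray has at most itself as image. By Theorem \ref{needles}, the coupling is induced by a map. This also applies to the average of two elements of $\Pi_2(\mu,\nu)$, so the two coincide.
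\end{proof}

\subsection{$p$-summability}
\begin{teo}\label{Lp}
Let $1\le p\le\infty$, let $\mu,\nu\in L^p$, and put $D=\diam(\supp\mu\cup\supp\nu)$. Then the transport density satisfies
\[
\|a\|_p\le C_0D\,\|\mu-\nu\|_p,\qquad C_0=\tfrac12\Big(2\cosh\big(\tfrac D2\sqrt{-K/(N-1)}\big)\Big)^{N-1}.
\]
\end{teo}
\begin{proof}
Write $\mu-\nu=f\m$. Now $Q$-almost every $\sigma$ is constant or has both endpoints in one open ray. So $\int fh_\alpha\,dt=0$ for $\mathfrak q$-a.e.\ $\alpha$. By \eqref{flux} and Fubini's theorem, the density $a$ vanishes outside the open rays, and on $R_\alpha$
\[
a(t)h_\alpha(t)=\int_{t'<t}fh_\alpha\,dt'=-\int_{t'>t}fh_\alpha\,dt'.
\]
On $R_\alpha$, both $f$ and $a$ vanish outside an interval $(t_0,t_1)$ of length at most $D$. Let $\bar t$ be its midpoint. By \eqref{mcp} with $t_*\to t_1$, we have $h_\alpha(t')\le2C_0h_\alpha(t)$ for $t_0<t'\le t\le\bar t$. Hence $\int_{t_0}^th_\alpha\le C_0Dh_\alpha(t)$, and for $p<\infty$ H\"older's inequality gives
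\[
|a(t)|^ph_\alpha(t)\le(C_0D)^{p-1}\int_{t_0}^{\bar t}|f|^ph_\alpha\,dt',\qquad t_0<t\le\bar t.
\]
Integrate in $t$, using $\bar t-t_0\le C_0D$. Add the symmetric estimate on $(\bar t,t_1)$ and integrate in $\alpha$. The case $p=\infty$ follows directly from the bound on $\int_{t_0}^th_\alpha$.
\end{proof}

\begin{cor}\label{steptwo}
Proposition \ref{unique} and Theorem \ref{Lp} hold in all Carnot groups of step at most two and on all compact real-analytic structures of step two. In $\mathbb H^m$ one can take $C_0=2^{2m+1}$.
\end{cor}
\begin{proof}
Use Theorem \ref{known}, and the property $MCP(0,2m+3)$ of $\mathbb H^m$ from \cite{J}.
\end{proof}

\section{Approximate potentials near a Legendre point}
In this section and the next, $(X,\lambda)$ is a Legendre pair at $o$. We normalize $X$ and choose the sign of $\lambda$ so that $B\ge0$. Since $B(X,\cdot)=0$, there is an orthonormal frame $X_1,\dots,X_k$ near $o$ with $X_1(o)=X$ in which
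\[
B=\operatorname{diag}(0,\kappa_1^2,\dots,\kappa_{k'}^2,0,\dots,0),\qquad k'\ge1,\quad\kappa_i>0.
\]
We put $\kappa=\min_i\kappa_i$.

\subsection{A normal form}
We use coordinates $q=(x,y,\omega,z)\in\R\times\R^{k-1}\times\R^{n-k-1}\times\R$, with the abbreviations
\[
c=(x,y),\qquad y=(\eta,y'),\quad\eta\in\R^{k'},\qquad\zeta=(y',\omega,z),\qquad\beta(\eta)=\tfrac12\sum_i\kappa_i^2\eta_i^2.
\]

\begin{lemma}\label{normal}
There are coordinates centred at $o$ such that $X_i(o)=\partial_{c_i}$ and
\[
X_1z=-\beta(\eta)+R_1,\qquad X_iz=A_i(y)+R_i\quad(2\le i\le k),
\]
where the $A_i$ are quadratic forms and $|R_i|\le C\big(|q|(|\omega|+|z|)+|q|^3\big)$ for all $i$.
\end{lemma}
\begin{proof}
Start with coordinates such that $X_i(o)=\partial_{c_i}$ and $dz(o)=\lambda$. Then $X_iz=l_i(q)+O(|q|^2)$ with $l_i$ linear, and $\partial_{c_i}l_j-\partial_{c_j}l_i=\lambda([X_i,X_j])=0$. So there is a quadratic form $P_2(q)$ with $\partial_{c_i}P_2=l_i$ for all $i$. After replacing $z$ by $z-P_2$, each $X_iz$ vanishes to second order. Thus $X_iz=\tilde A_i(c)+R_i$, with $\tilde A_i$ quadratic and $R_i$ as in the statement.

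Let $\tilde A=\sum\tilde A_i\,dc_i$ and $F_{ij}=\partial_i\tilde A_j-\partial_j\tilde A_i$. Because the functions $X_iz$ vanish to second order,
\[
\tau_\lambda(X_l,X_i,X_j)=(X_lX_iX_jz-X_lX_jX_iz)(o)=\partial_lF_{ij}.
\]
By Definition \ref{legendre}, the linear functions $F_{ij}$ do not depend on $x$, and $F_{1j}=\partial_j\beta$. Therefore $d(\tilde A+\beta\,dx)$ is a closed $2$-form in the variables $y$ alone, with linear coefficients. It equals $dA$ for some $A=\sum_{i\ge2}A_i(y)\,dc_i$ with quadratic coefficients. So $\tilde A=-\beta\,dx+A+dP_3$ for a cubic form $P_3(c)$. Replace $z$ by $z-P_3$.
\end{proof}

\subsection{The rescaled eikonal equation}
Fix an integer $j\ge3$ and let $s$ be as in \eqref{ballbox}. For small $\rho>0$ set
\[
L=4j^2,\qquad J=4sL+1,\qquad\alpha=\frac{\kappa}{4s},\qquad T=\frac L\alpha|\log\rho|.
\]
Thus $e^{-\alpha T}=\rho^L$ and $e^{-\kappa T}=\rho^{4sL}$. Unless we say otherwise, $(x,y,\omega,z)$ now denote the \emph{rescaled coordinates} of the point whose original coordinates are
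\[
(\rho^4x,\ \rho^5y,\ \rho^7\omega,\ \rho^{14}z).
\]
We work in the region
\[
\mathcal D=\{2T\le x\le6T,\ |\eta|+|\zeta|\le T^3\},
\]
which shrinks to $o$ as $\rho\to0$. Constants $C,c>0$ may depend on $j$ but not on $\rho$, and $\rho$ is always small enough in terms of $j$. We write $O^*(\rho^b)$ for a function that is bounded by $C\rho^bT^C$ together with each of its derivatives in the rescaled coordinates. Here $C$ may depend on the order of the derivative.

Put $Y_1=\rho^4X_1$ and $Y_i=\rho^5X_i$ for $i\ge2$. On $\mathcal D$ the coefficients of $X_i-\partial_{c_i}$ in the original coordinates are $O^*(\rho^4)$, and $R_i=O^*(\rho^{11})$. Lemma \ref{normal} then gives, in the rescaled coordinates and for $i\geq2$,
\begin{equation}\label{fields}
\begin{aligned}
Y_1&=\partial_x-\beta\,\partial_z+O^*(\rho),&Y_1x&=1+O^*(\rho^4),\\
Y_i&=\partial_{c_i}+O^*(\rho),&Y_ix&=O^*(\rho^5).
\end{aligned}
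\end{equation}
For a covector $\p$ define
\[
G_1=\langle\p,Y_1\rangle+\rho^{-2}(Y_1x-1),\qquad G_i=\langle\p,Y_i\rangle+\rho^{-2}Y_ix\quad(i\ge2),
\]
\[
H(\p)=G_1+\tfrac12\rho^2G_1^2+\tfrac12\sum_{i\ge2}G_i^2.
\]
If $u=\rho^4(x+\rho^2\psi)$ and $\p=d\psi$, then $X_1u=1+\rho^2G_1$ and $X_iu=\rho G_i$. Hence the horizontal gradient of $u$ satisfies
\begin{equation}\label{eikonal}
|\nabla_Hu|^2=1+2\rho^2H(d\psi),\qquad\rho^4\nabla_Hu=\partial_\p H(d\psi).
\end{equation}
The function $H$ is a polynomial of degree two in $\p$:
\begin{equation}\label{quadratic}
H(\p+\p')=H(\p)+\langle\p',\partial_\p H(\p)\rangle+E(\p'),
\end{equation}
where $E(\p)=\frac12\rho^2\langle\p,Y_1\rangle^2+\frac12\sum_{i\ge2}\langle\p,Y_i\rangle^2$.

Let $\mathcal R$ be the ring of formal power series in $\rho$ whose coefficients are polynomials in $q$. By Taylor's formula, each coefficient of $H$ has an expansion in $\mathcal R$, and truncating it at order $b$ leaves an error $O^*(\rho^b)$. The leading term is
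\[
H_0(\p)=\p_x-\beta\,\p_z+\tfrac12|\p_y|^2.
\]
The equation $H_0(d\psi)=0$ has the two solutions $\psi_0^\pm=z\pm\frac12\sum\kappa_i\eta_i^2$, with characteristic fields
\[
V_0^\pm=\partial_\p H_0(d\psi_0^\pm)=\partial_x-\beta\,\partial_z\pm\sum_i\kappa_i\eta_i\partial_{\eta_i}.
\]
Let $\zeta^\pm=\big(y',\omega,z\pm\frac14\sum\kappa_i\eta_i^2\big)$. In the coordinates $(x,\eta,\zeta^\pm)$,
\begin{equation}\label{straight}
V_0^\pm=\partial_x\pm\sum_i\kappa_i\eta_i\partial_{\eta_i}.
\end{equation}

The difference $\psi_0^+-\psi_0^-$ vanishes to second order on $\{\eta=0\}$. The next lemma shows that this contact can be kept to all orders in $\rho$.

\begin{lemma}\label{formal}
There are $\psi^\pm\in\psi_0^\pm+\rho\mathcal R$, a vector $g\in\rho\mathcal R^{k'}$ independent of $\eta$, and $b_{il}\in\mathcal R$ such that $H(d\psi^\pm)=0$ as formal series and
\begin{equation}\label{contact}
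\psi^+-\psi^-=\sum_i\kappa_i\xi_i^2+\rho\sum_{i,l}b_{il}\,\xi_i\xi_l,\qquad\xi:=\eta-g(x,\zeta).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{straight}, $V_0^\pm$ acts on a polynomial in $x$ times a monomial in $(\eta,\zeta^\pm)$ as $\partial_x$ plus a constant. So it maps polynomials onto polynomials, and its kernel contains all polynomials in $\zeta^\pm$.

Write $\psi^\pm=\sum\rho^i\psi_i^\pm$, $g=\sum_{i\ge1}\rho^ig_i$ and $W=\psi^+-\psi^-=\sum\rho^iW_i$, so that $W_0=\sum\kappa_l\eta_l^2$. We solve, order by order,
\begin{equation}\label{system}
H(d\psi^\pm)=0,\qquad W(0,g(0,\zeta),\zeta)=0,\qquad(\partial_\eta W)(x,g(x,\zeta),\zeta)=0.
\end{equation}
Suppose that all terms of order less than $i$ are known.

At order $i$, the first equation prescribes $V_0^\pm\psi_i^\pm$ as a known polynomial, so it can be solved. The second prescribes $W_i(0,0,\zeta)$ as a known polynomial; $g_i$ does not enter, because $W_0$ is quadratic in $\eta$. We satisfy it by adding a polynomial in $\zeta^+$ to $\psi_i^+$. In the third equation, the $l$-th component of $g_i$ appears only multiplied by $2\kappa_l$, and all other terms are now known. This determines $g_i$.

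We claim that $v(x,\zeta):=W(x,g(x,\zeta),\zeta)$ vanishes. Since $H$ has degree two, $H(d\psi^+)-H(d\psi^-)=\bar VW$, where
\[
\bar V=\partial_\p H\big(\tfrac12(d\psi^++d\psi^-)\big)=\partial_x-\beta\,\partial_z+O(\rho).
\]
So $\bar VW=0$. On $\eta=g$ we have $\partial_\eta W=0$, $\partial_xW=\partial_xv$, $\partial_\zeta W=\partial_\zeta v$ and $\beta=O(\rho^2)$. Hence $\partial_xv$ is a combination of the first derivatives of $v$ with coefficients in $\rho\mathcal R$. If $v\neq0$, its first nonzero coefficient is therefore independent of $x$. But it vanishes at $x=0$ by \eqref{system}, a contradiction.

Thus the expansion of $W$ in powers of $\xi$ has no constant or linear term, which is \eqref{contact}.
\end{proof}

\subsection{The glued potential}
Truncate $\psi^-$, $g$ and $b_{il}$ at order $J$, keeping their names. Define $\xi=\eta-g$, let $W$ be the right-hand side of \eqref{contact}, and put $\psi^+=\psi^-+W$. These are now actual functions on $\mathcal D$, and they agree with the formal series modulo $\rho^J$. With $V^\pm=\partial_\p H(d\psi^\pm)$,
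\begin{equation}\label{approx}
\psi^\pm=\psi_0^\pm+O^*(\rho),\qquad V^\pm=V_0^\pm+O^*(\rho),\qquad H(d\psi^\pm)=O^*(\rho^J).
\end{equation}
Finally set
\[
\theta(x)=\frac1{1+e^{-\alpha(x-4T)}},\qquad\psi=\psi^-+\theta W,
\]
\[
u^\pm=\rho^4(x+\rho^2\psi^\pm),\qquad u=\rho^4(x+\rho^2\psi).
\]

\begin{prop}\label{potential}
On $\mathcal D$ we have $c|\xi|^2\le W\le C|\xi|^2$, and
\begin{gather}
V^-W\le-\kappa W+\rho^{4sL},\qquad V^+W\ge\kappa W-\rho^{4sL},\label{decay}\\
|\nabla_Hu|\le1+\rho^L-c\rho^2\,\theta(1-\theta)|\xi|^2.\label{strict}
\end{gather}
\end{prop}
\begin{proof}
By \eqref{contact}, $W=(1+o(1))\sum\kappa_i\xi_i^2$. By \eqref{fields}, the derivative of $W$ along the field $Y_{i+1}=\partial_{\eta_i}+O^*(\rho)$ is $2\kappa_i\xi_i+o(1)|\xi|$, for $1\le i\le k'$. Hence
\[
E(dW)\ge(2-o(1))\sum_i\kappa_i^2\xi_i^2\ge\kappa W.
\]
Applying \eqref{quadratic} with $\p=d\psi^\pm$ and $\p'=\mp dW$ gives $V^\pm W=\pm E(dW)+O^*(\rho^J)$. This proves \eqref{decay}.

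Next, $d\psi=\p_\theta+\theta'W\,dx$ with $\p_\theta=(1-\theta)\,d\psi^-+\theta\,d\psi^+$. By \eqref{quadratic},
\[
H(\p_\theta)=(1-\theta)H(d\psi^-)+\theta H(d\psi^+)-\theta(1-\theta)E(dW).
\]
Moreover $\langle dx,\partial_\p H(\p_\theta)\rangle=1+O^*(\rho)$ and $E(dx)=O^*(\rho^2)$. So adding $\theta'W\,dx$ increases $H$ by at most $2\theta'W$. Since $\theta'=\alpha\theta(1-\theta)$ and $\alpha\le\kappa/4$,
\[
H(d\psi)\le\rho^{J-1}-\tfrac\kappa2\,\theta(1-\theta)W.
\]
By \eqref{eikonal}, $|\nabla_Hu|\le1+\rho^2H(d\psi)$, and \eqref{strict} follows.
\end{proof}

\section{Loss of summability for smooth data}
\subsection{Concentration of optimal traffic plans}
We first build one pair of measures whose optimal transport passes through a very small set. The essential point is that the exponents $b_l$ below do not depend on $j$. The $C^l$ norms are taken in the original coordinates.

\begin{prop}\label{block}
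Let $b_l=(4s+14)(n+l)$. For every $j\ge3$ and all sufficiently small $\rho$, there are probability measures $\mu^\pm=f^\pm\m$ with $f^\pm\in C_c^\infty$, and a compact set $S\subset\mathcal D$, with the following properties.
\begin{enumerate}
\item The set $\Sigma=\supp\mu^-\cup\supp\mu^+$ lies in $\mathcal D$, and $d(o,\Sigma)>\diam\Sigma$.
\item $\|f^\pm\|_{C^l}\le C_{j,l}\,\rho^{-b_l}$ for every $l$.
\item $\m(S)\le\rho^j$.
\item For every $r\in[1,\infty)$ and every $r$-optimal traffic plan $Q$ from $\mu^-$ to $\mu^+$,
\[
Q\big(\big\{\sigma:\ \ell(\sigma)\ge\rho^4,\ \sigma(t)\in S\text{ for all }t\in[\tfrac1j,1-\tfrac1j]\big\}\big)\ge\tfrac12.
\]
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Step 1: the two flows.} Consider the boxes
\[
\mathcal N^\pm=\{|x-(4\pm1)T|\le1,\ |\eta|\le1,\ |\zeta^\pm|\le1\}.
\]
From $q\in\mathcal N^\pm$, follow the orbit of $V^\pm$ to the hypersurface $\{x=4T\}$: forwards for $V^-$, backwards for $V^+$. By \eqref{straight} and \eqref{approx}, with $x$ as time the orbit solves
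\[
\frac{d\eta_i}{dx}=\pm\kappa_i\eta_i+O^*(\rho),\qquad\frac{d\zeta^\pm}{dx}=O^*(\rho).
\]
In the direction of integration the linear part is non-expanding, and the time is at most $T+1$. Apply Duhamel's formula and Gronwall's lemma to the solution, and then successively to its derivatives in $q$. This shows that the orbit stays in $\mathcal D$ and differs from the linear one by $O^*(\rho)$.

Let $P^\pm(q)$ be the arrival point. As $e^{-\kappa T}\le\rho$, we have $\eta(P^\pm(q))=O^*(\rho)$, and therefore
\[
\pi^\pm(q):=\zeta(P^\pm(q))=\zeta^\pm(q)+O^*(\rho).
\]
On $\mathcal N^\pm$ the function $W$ is bounded, and the orbit takes a time at least $T-2$. So \eqref{decay} gives $W(P^\pm(q))\le C\rho^{4sL}$, that is,
\begin{equation}\label{arrival}
|\xi(P^\pm(q))|\le C\rho^{2sL}.
\end{equation}

\emph{Step 2: the measures.} Define $\Phi^\pm:\mathcal N^\pm\to\R^n$ by
\[
\Phi^\pm=\big(\rho^{-4}u^\pm-(4\pm1)T,\ \eta,\ \pi^\pm\big).
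\]
In the coordinates $(x-(4\pm1)T,\eta,\zeta^\pm)$, this map is the identity plus $O^*(\rho)$. Hence it is a diffeomorphism onto a set containing the ball of radius $1/2$, and all derivatives of its inverse are bounded uniformly in $\rho$.

Rescale a fixed smooth bump function to get a probability measure $\chi$ supported in the ball of radius $\rho^{4s}$ about the origin. Let $\mu^\pm$ be the image of $\chi$ under $(\Phi^\pm)^{-1}$. The bump contributes a factor $\rho^{-4s(n+l)}$ to the $C^l$ norm of the density, and the return to the original coordinates contributes at most $\rho^{-14(n+l)}$. This proves (2). By \eqref{ballbox},
\begin{equation}\label{smalldiam}
\diam\supp\mu^\pm\le C\rho^4.
\end{equation}

\emph{Step 3: an almost optimal coupling.} Couple $q^-\in\supp\mu^-$ with the point $q^+\in\supp\mu^+$ such that $\Phi^+(q^+)=\Phi^-(q^-)$. Then
\begin{equation}\label{gap}
u^+(q^+)-u^-(q^-)=2T\rho^4.
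\end{equation}
The points $P^\pm=P^\pm(q^\pm)$ have the same coordinates $x$ and $\zeta$. By \eqref{arrival}, $|P^+-P^-|\le C\rho^{2sL}$. Using \eqref{ballbox} and the bound on $W(P^+)$, we get
\[
d(P^-,P^+)+|u^+(P^+)-u^-(P^-)|\le C\rho^{L}.
\]
By \eqref{eikonal} and \eqref{approx}, the orbits of $V^\pm$ are horizontal gradient lines of $u^\pm$, and $|\nabla_Hu^\pm|=1+O^*(\rho^J)$. Their lengths therefore equal the increments of $u^\pm$ up to an error at most $\rho^L$. Adding the three pieces from $q^-$ to $q^+$ gives
\begin{equation}\label{upper}
d(q^-,q^+)\le2T\rho^4+C\rho^L.
\end{equation}
Together with \eqref{smalldiam}, this yields $\diam\Sigma\le(2T+C)\rho^4$. The horizontal gradient of the original coordinate $x$ has norm $1+o(1)$ near $o$, so $d(o,\Sigma)\ge(3-o(1))T\rho^4$. This proves (1).

On $\mathcal N^-$ we have $\theta\le C\rho^L$, and on $\mathcal N^+$ we have $1-\theta\le C\rho^L$. Hence $|u-u^\pm|\le C\rho^L$ on $\mathcal N^\pm$, and \eqref{gap} gives
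\[
\int u\,d(\mu^+-\mu^-)\ge2T\rho^4-C\rho^L.
\]
Let $Q$ be $r$-optimal. By Jensen's inequality and \eqref{upper},
\[
\int\ell\,dQ\le\Big(\int\ell^r\,dQ\Big)^{1/r}\le2T\rho^4+C\rho^L.
\]
For a geodesic $\sigma$ from $\supp\mu^-$ to $\supp\mu^+$, define its \emph{defect} by
\[
\df(\sigma)=\ell(\sigma)-u(\sigma(1))+u(\sigma(0)).
\]
We have proved that
\begin{equation}\label{mean}
\int\df(\sigma)\,dQ(\sigma)\le C\rho^L.
\end{equation}

\emph{Step 4: geodesics with $\df(\sigma)\le\rho^6$ stay in $\mathcal D$.} Let $x_0,x_1$ be the values of $x$ at the endpoints of such a $\sigma$, and put $\hat\ell=\rho^{-4}\ell(\sigma)$. Since $\psi$ is bounded on $\mathcal N^\pm$,
\[
\hat\ell\le x_1-x_0+C\rho^2\le3T.
\]
So the original coordinates are $O(T\rho^4)$ along $\sigma$. Reparametrize $\sigma$ on $[0,\hat\ell\,]$, with velocity $\rho^4\sum v_iX_i$ and $|v|=1$, and write $v'=(v_2,\dots,v_k)$. In the rescaled coordinates,
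\[
\dot x=v_1+O(T\rho^4),\qquad\dot y=\rho^{-1}v'+O(T\rho^3),\qquad\dot\omega=O(T\rho).
\]
The first equation gives
\[
0\le\int(1-v_1)=\hat\ell-(x_1-x_0)+O(T^2\rho^4)\le C\rho^2.
\]
Thus $x-x_0$ equals the parameter up to $O(\rho^2)$, and $\int|v'|^2\le2\int(1-v_1)\le C\rho^2$. The other two equations now give $|y|\le C\sqrt T$ and $|\omega|\le C$. Lemma \ref{normal} then yields $|\dot z|\le CT+CT\rho^8|z|$, so $|z|\le CT^2$. Hence $\sigma$ stays in $\mathcal D$. Returning to the parameter $t\in[0,1]$, we have also found that
\begin{equation}\label{position}
\ell(\sigma)=(2T+O(1))\rho^4,\qquad x(\sigma(t))=3T+2Tt+O(1).
\end{equation}

\emph{Step 5: concentration.} If $\sigma$ stays in $\mathcal D$, then \eqref{strict} gives
\begin{equation}\label{gain}
\df(\sigma)\ge-\rho^L+c\rho^2\int_\sigma\theta(1-\theta)|\xi|^2,
\end{equation}
where the integral is taken with respect to arc length. If $\sigma$ leaves $\mathcal D$, then $\df(\sigma)>\rho^6$ by Step 4. In both cases $\df(\sigma)+\rho^L\ge0$. By \eqref{mean} and Markov's inequality, $\df(\sigma)\le C\rho^L$ on a set of $Q$-measure at least $1/2$. Step 4 applies to every $\sigma$ in this set, and in particular $\ell(\sigma)\ge\rho^4$.

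Define $S=\{q\in\mathcal D:|\xi|\le\rho^{j+1}\}$. Since $\xi=\eta-g(x,\zeta)$, Fubini's theorem gives $\m(S)\le CT^{3n}\rho^{j+1}\le\rho^j$, which is (3).

Suppose that $\df(\sigma)\le C\rho^L$ and $\sigma(t)\notin S$ for some $t\in[\frac1j,1-\frac1j]$. By \eqref{fields}, $|\nabla_H\xi|\le C\rho^{-5}$ on $\mathcal D$. So $|\xi|\ge\frac12\rho^{j+1}$ on an arc of $\sigma$ of length $c\rho^{j+6}$ around $\sigma(t)$. On this arc $|x-4T|\le(1-\frac2j)T+C$ by \eqref{position}, and hence
\[
\theta(1-\theta)\ge\tfrac14e^{-\alpha|x-4T|}\ge c\rho^{L-8j}.
\]
Now \eqref{gain} gives
\[
C\rho^L\ge c\,\rho^{2}\,\rho^{L-8j}\,\rho^{2j+2}\,\rho^{j+6}=c\rho^{L-5j+10}.
\]
Since $j\ge3$, this is false for small $\rho$. This proves (4).
\end{proof}

\subsection{The main theorem}
\begin{teo}\label{main}
Let $o$ be a Legendre point of $M$. There are probability measures $\mu,\nu$ with $C^\infty$ densities, compactly supported in any prescribed neighbourhood of $o$, with the following property. For every $r\in[1,\infty)$, every $r$-optimal traffic plan $Q$ from $\mu$ to $\nu$, every $p>1$ and every neighbourhood $U$ of $o$,
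\[
a_Q\notin L^p(U)\qquad\text{and}\qquad\mu_t\notin L^p(U)\quad\text{for all }t\in(0,1).
\]
\end{teo}
\begin{proof}
For $i\ge1$ apply Proposition \ref{block} with $j=j_i:=i(b_i+6)$ and $\rho=\rho_i$. Call the resulting objects $\mu_i^\pm$, $f_i^\pm$, $\Sigma_i$, $S_i$, and put
\[
\varepsilon_i=\rho_i^{b_i+1},\qquad\Sigma_i'=\{o\}\cup\bigcup_{l>i}\Sigma_l.
\]
Choose the $\rho_i\le2^{-i}$ inductively, so small that $\Sigma_i\cup S_i$ lies in the prescribed neighbourhood and tends to $o$, and that
\begin{equation}\label{separation}
\varepsilon_i\|f_i^\pm\|_{C^i}\le2^{-i},\qquad\dist(\Sigma_i,\Sigma_i')>\max\{\diam\Sigma_i,\diam\Sigma_i'\}.
\end{equation}
This is possible by (2) and (1) of Proposition \ref{block}. With $Z=\sum\varepsilon_i$, the measures
\[
\mu=Z^{-1}\sum_i\varepsilon_i\mu_i^-,\qquad\nu=Z^{-1}\sum_i\varepsilon_i\mu_i^+
\]
have smooth compactly supported densities.

Let $Q$ be $r$-optimal and let $\gamma$ be the law of its endpoints. Suppose that $\gamma$ moves mass between $\Sigma_1$ and $\Sigma_1'$. Since $\mu(\Sigma_1)=\nu(\Sigma_1)$, it does so in both directions. Then $\supp\gamma$ contains pairs $(q_1,q_2')$ and $(q_1',q_2)$ with $q_1,q_2\in\Sigma_1$ and $q_1',q_2'\in\Sigma_1'$. By \eqref{separation},
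\[
d(q_1,q_2')^r+d(q_1',q_2)^r>d(q_1,q_2)^r+d(q_1',q_2')^r,
\]
contrary to cyclical monotonicity. Restrictions of optimal couplings are optimal, so we can repeat the argument on $\Sigma_1'$. By induction, $Q=Z^{-1}\sum\varepsilon_iQ_i$, where $Q_i$ is an $r$-optimal traffic plan from $\mu_i^-$ to $\mu_i^+$.

Fix $t\in(0,1)$. For all large $i$ we have $S_i\subset U$, and Proposition \ref{block}(4) gives
\[
\min\{a_Q(S_i),\mu_t(S_i)\}\ge\frac{\varepsilon_i\rho_i^4}{6Z}=\frac{\rho_i^{b_i+5}}{6Z}.
\]
If one of these two measures belonged to $L^p(U)$, H\"older's inequality would bound its value on $S_i$ by
\[
C\,\m(S_i)^{1-1/p}\le C\rho_i^{j_i(1-1/p)}\le C\rho_i^{b_i+6}
\]
for large $i$, with $C$ independent of $i$. This contradicts $\rho_i\to0$.
\end{proof}

\begin{Remark}
In the language of \cite{CJS} and \cite{CC}, $a_Q$ is the traffic intensity of $Q$. For these smooth data, every optimal traffic plan therefore has infinite congestion cost $\int a_Q^p\,d\m$, for every $p>1$. The proof does not decide whether $a_Q$ is absolutely continuous.
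\end{Remark}

\begin{Remark}
The theorem does not require abnormal minimizers. Let $k\ge3$ and $n\ge\frac{k(k+1)}2+\frac{k^3-k}3$. A generic structure of rank $k$ on a compact $n$-manifold satisfies condition (2) of Lemma \ref{examples} at some point, and it has no nonconstant abnormal minimizers by \cite{CJT}. The analogous observation for the measure contraction property is due to \cite{BoR}.
\end{Remark}

\section{The alternative in Carnot groups and in rank two}
In several classes the two results complement each other exactly. To state the generic case, let $F_k$ be the third layer of the free Lie algebra on $k$ generators. A Carnot algebra of step three and rank $k$ with $\dim V_2=k(k-1)/2$ is determined by the subspace $V_3^*\subset F_k^*$. For fixed $k$ and $\dim V_3$, these algebras are thus parametrized by a Grassmannian.

\begin{teo}\label{alternative}
Let $M$ be one of the following:
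\begin{enumerate}
\item a Carnot group of rank two, or a free Carnot group;
\item a compact, real-analytic, equiregular structure of rank two and dimension $n\ge3$;
\item a Carnot group of rank three and step three;
\item a Carnot group of step three with $\dim V_2=k(k-1)/2$, outside a proper algebraic subset of the corresponding Grassmannian.
\end{enumerate}
If $M$ has no Legendre point, then for every $p\in[1,\infty]$ the transport density between compactly supported $L^p$ marginals is unique and belongs to $L^p$. Otherwise the conclusion of Theorem \ref{main} holds. The first possibility occurs in case \textup{(1)} exactly when the step is at most two, and in case \textup{(2)} exactly when $n=3$.
\end{teo}
\begin{proof}
Cases (1) and (2) follow from Corollary \ref{steptwo}, Lemma \ref{examples} and Theorem \ref{main}. In case (2) with $n=3$, the structure has step two.

Consider now a group of step three. Call $(X,\lambda)$ a \emph{degenerate pair} if $X\neq0$, $\lambda\in V_3^*\setminus\{0\}$, $\tau_\lambda(X,\cdot,\cdot)=0$ and $B=0$. Along a Goh--Legendre geodesic, differentiating the identity $\lambda(t)|_{\Delta^2}=0$ gives $\tau_{\lambda(t)}(\dot\sigma(t),\cdot,\cdot)=0$ for a.e.\ $t$. Such a geodesic therefore produces a Legendre pair or a degenerate pair. If there is neither, Theorem \ref{known} shows that Section 3 applies. It remains to prove that, in cases (3) and (4), a degenerate pair forces the existence of a Legendre pair.

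If $(X,\lambda)$ is degenerate, then $\tau_\lambda$ vanishes whenever one of its arguments is $X$. In rank three it descends to a nonzero form on the plane $V_1/\R X$. So it is an Engel form, and there is a Legendre pair by the proof of Lemma \ref{examples}.

In case (4), let $\mathcal L$ be the subset of the Grassmannian where a Legendre pair exists. It is semialgebraic by the Tarski--Seidenberg theorem. Given a degenerate pair $(X,\lambda)$, choose an Engel form $\lambda_1\in F_k^*$ such that $(X,\lambda_1)$ is a Legendre pair. Then $(X,\lambda+\varepsilon\lambda_1)$ is a Legendre pair for every $\varepsilon\ne0$. Hence every algebra with a degenerate pair lies in the closure $\overline{\mathcal L}$. The semialgebraic set $\overline{\mathcal L}\setminus\mathcal L$ has dimension smaller than that of the Grassmannian, so it is contained in a proper algebraic subset.
\end{proof}

\end{document}
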